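# The Price of a Dropout in Differentially Private Averaging with Pairwise Keys on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the GOPA protocol of Sabater, Bellet and Ramon, users mask their values with noise shared along the edges of a graph. The protocol approaches the accuracy of a trusted curator whenever the honest users induce a connected subgraph, and it still returns an estimate if the noise of users who drop out is never rolled back. On a poorly connected graph, however, one such dropout makes it no more accurate than local differential privacy. We study how much of this loss is necessary. We consider all protocols in which $n$ users hold independent keys on the edges of a bounded-degree graph and publish one message each. A fixed level of Gaussian differential privacy is required against every computationally unbounded coalition of at most $t\le n/2$ users whose removal leaves the graph connected. For $d\ge1$ dropouts, with $d$ at most a small constant fraction of $n$, the optimal mean squared error of the sum on the worst graph is $\Theta(d\log^2(n/d))$ when $t$ is bounded and $\Theta(\sqrt{nd})$ when $t\ge\sqrt{n/d}$. In between, it is $td$ up to a squared logarithm. The worst-case analysis of GOPA gives $O(nd)$. Our protocol publishes $O(\log n)$ numbers per user, and our lower bounds allow nonlinear, biased protocols with messages of any length.

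## 1 Introduction

Federated learning repeatedly averages values that their owners do not wish to reveal. If every user perturbs their own value, the variance of the sum is $n$ times that of a trusted curator. Sabater, Bellet and Ramon [1] remove this factor with GOPA, in which neighbors in a graph add opposite Gaussian noise terms and each user adds a little independent noise. Their worst-case theorem (Theorem 2 in [1]) asks only that the honest users induce a connected subgraph.

Since the pairwise terms have bounded variance, GOPA can ignore a dropout, whereas secure aggregation [2, 3] needs a recovery round. The cost is the pairwise noise that no longer cancels. On complete and random graphs this cost is small. In the worst-case theorem, each pairwise term has variance of order $n$, so a single missing message cancels the whole advantage over the local model. We ask whether any protocol with the same keys can do better.

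We give three results. Errors are mean squared errors of the sum at a fixed privacy level, with $1\le d\le cn$ dropouts for a small constant $c$. Privacy is information-theoretic, and is required against all coalitions of at most $t\le n/2$ users that leave the honest users connected.

- First, we add *shortcuts* to GOPA. These are virtual edges between distant users, built from the existing keys without interaction. On every connected graph of bounded degree, they give error $O((t+1)d\log^2 n)$. A different choice of parameters gives $O(\sqrt{nd})$.
- Second, we show that on a path every one-message protocol has error $\Omega(d\log^2(n/d))$, even without colluders.
- Third, we construct a graph of maximum degree at most 4 on which every one-message protocol has error $\Omega(\min\{td,\sqrt{nd}\})$. Up to constant factors in $n$, $t$ and $d$, both lower bounds survive a constant number of rounds of interaction between neighbors before the dropouts occur.

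The optimal error on the worst graph is thus determined up to a constant for bounded $t$, and for all $t\ge\sqrt{n/d}$. The second range includes the constant fraction of colluders considered in [1]. Between the two ranges, a gap of at most a squared logarithm remains. The bounds also show where the difficulty lies. Poor connectivity alone costs only $\log^2 n$ per dropout, and the polynomial cost comes from not knowing which users are honest.

Section 2 defines the model and Section 3 reviews earlier work. Sections 4 and 5 present and analyze the protocol. Section 6 states the lower bounds, whose longer proofs are in Appendix A. Section 7 concludes.

## 2 Notations and Setting

Users $U=\{1,\dots,n\}$ hold values $X_u\in[0,1]$ and are the vertices of a public connected graph $G$ of maximum degree at most $k$.

*Protocols.* Each edge carries a random key known to its two endpoints, each user has private coins, and there is a public coin. These variables are mutually independent, are independent of the inputs, and have arbitrary distributions. In a *one-message protocol*, each user publishes an arbitrary function of their input, their coins, their keys and the public coin.

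If the messages of a set $D$ of users are lost, an estimate $f_D$ is computed from the other messages and the public coin. The *error under $d$ dropouts* is

$$V=\sup_{X\in[0,1]^n}\ \max_{|D|\le d}\ \mathbb E\Big(f_D-\sum_{u\notin D}X_u\Big)^2 .$$

For the average of the surviving values, the squared error is divided by $(n-|D|)^2$. GOPA without roll-back is a one-message protocol whose keys are the pairwise noise terms.

*Threat model.* A coalition $C$ is *admissible* if $|C|\le t$ and $G-C$ is connected. Its view consists of all $n$ messages, the public coin, and the inputs, coins and keys of its members. Users outside $C$ are *honest*. As nothing is rolled back, dropouts can only remove messages from this view.

*Privacy definition.* We use the parameter $\theta$ of Theorem 1 in [1].

**Definition 1.** Consider the two distributions of the view of an admissible coalition on inputs that differ at one honest user. A protocol is *$\theta$-private* if every such pair can be obtained from $\mathcal N(0,1)$ and $\mathcal N(\sqrt\theta,1)$ by a common randomized map. It is *weakly $\theta$-private* if every such pair has total variation distance at most $\sqrt\theta/2$.

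The first notion is $\sqrt\theta$-Gaussian differential privacy [4], and it implies the second. The Gaussian mechanism has error $1/\theta$ with a curator and $n/\theta$ in the local model. Our protocols are $\theta$-private, while our lower bounds assume only weak privacy.

For $0<\delta\le\varepsilon\le1/3$, $\theta$-privacy implies $(\varepsilon,\delta)$-differential privacy (DP) for some $\theta$ of order $\varepsilon^2/\log(1/\delta)$. Conversely, $(\varepsilon,\delta)$-DP implies weak privacy with $\theta=(\varepsilon+2\delta)^2$. Our results therefore carry over to $(\varepsilon,\delta)$-DP with an additional gap of $O(\log(1/\delta))$.

## 3 Related Work

Table 1 compares the guarantees available on connected graphs of bounded degree.

| Approach | Colluders | $\theta\cdot$ error | Numbers per user |
|---|---|---|---|
| Local noise | any | $O(n)$ | 1 |
| GOPA, worst-case analysis [1] | $t\le n/2$ | $O(nd)$ | 1 |
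| **This work** | $t=O(1)$ | $\Theta(d\log^2(n/d))$ | $O(\log n)$ |
| **This work** | $1\le t\le\sqrt{n/d}$ | $\Omega(td)$, $O\big(td\log^2\frac{2n}{t^2d}\big)$ | $O(\log n)$ |
| **This work** | $\sqrt{n/d}\le t\le n/2$ | $\Theta(\sqrt{nd})$ | $O(1)$ |

*Table 1. Error under $1\le d\le\theta n/16$ dropouts, for $\theta\le1$. Lower bounds hold for all one-message protocols on the worst graph.*

Allouah et al. [5] formalize privacy from secrets shared along edges and apply pairwise Gaussian noise to decentralized learning, without dropouts. Vithana et al. [6] optimize the one-round error under dropouts and collusion. They allow correlations between all pairs of users, and their converse concerns Gaussian noise with linear decoding. IncA [7] reduces the effect of dropouts by injecting values gradually over many gossip rounds. None of these works bounds what arbitrary protocols can achieve on a given key graph.

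The closest construction is the fault-tolerant scheme of Chan, Shi and Song [8], in which a dealer provides keys for one noisy sum per dyadic block of users. On a path without colluders, these blocks could be keyed along the edges, and that scheme would already have polylogarithmic error per dropout. Our protocol must also handle general graphs and colluders who cut blocks into pieces. It takes dyadic intervals from [8, 9] and the flow argument from [1]. Cutting an Euler tour at a few failures and reconnecting the pieces is a technique from connectivity oracles [10].

Earlier lower bounds for private summation on sparse networks [11, 12] corrupt all the neighbors of a user, which an admissible coalition cannot do. Our bound for the path is a reduction from continual counting, whose $\Omega(\log^2n)$ mean squared error is due to Henzinger, Upadhyay and Upadhyay [13]. We need a version for random binary inputs, and prove it by a factorization argument in the spirit of [13, 14]. We know of no earlier counterpart to the lower bound with colluders.

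## 4 Proposed Protocol

A *shortcut* is a walk in $G$ of length at least one. Its two endpoints each add a private noise term to their value, and the users along the walk publish masked numbers whose total is the sum of these two terms. If the whole walk is online, this sum is subtracted from the result. If the whole walk is honest, the split of the sum between the endpoints stays hidden, so the shortcut protects them as a direct edge would.

**Algorithm 1** (averaging with shortcuts)

*Input:* a family of shortcuts, a list of $M$ users called *sinks* (repetitions allowed), and variances $\sigma_\xi^2,\sigma_\eta^2$. All draws are independent.

1. For each shortcut $P=(w_0,\dots,w_\ell)$, user $w_0$ draws $\xi_P$ and user $w_\ell$ draws $\xi'_P$ from $\mathcal N(0,\sigma_\xi^2)$. For $1\le i\le\ell$, the key of the edge $\{w_{i-1},w_i\}$ supplies a mask $z_{P,i}\sim\mathcal N(0,\ell\sigma_\xi^2)$.
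2. For each entry in the list of sinks, that user draws a term $\eta\sim\mathcal N(0,\sigma_\eta^2)$.
3. Each user $u$ publishes $\hat X_u$, which is $X_u$ plus all the terms $\xi,\xi',\eta$ drawn by $u$. In the same message, $u$ publishes every $y_{P,i}$ with $w_i=u$, where
$$y_{P,0}=\xi_P+z_{P,1},\qquad y_{P,i}=z_{P,i+1}-z_{P,i}\ \ (0<i<\ell),\qquad y_{P,\ell}=\xi'_P-z_{P,\ell}.$$

*Utility under dropouts.* We have $\sum_i y_{P,i}=\xi_P+\xi'_P$. Hence the estimate

$$f_D=\sum_{u\notin D}\hat X_u-\sum_{P\text{ avoiding }D}\ \sum_i y_{P,i}$$

is unbiased, and

$$\operatorname{Var}(f_D)\le M\sigma_\eta^2+2\sigma_\xi^2\cdot\#\{P: P\text{ meets }D\}. \tag{1}$$

Good utility thus requires that each user lie on few shortcuts.

## 5 Privacy Guarantees

We first reduce privacy to a routing condition, and then choose shortcuts that satisfy it on every connected graph.

### 5.1 An Abstract Privacy Result

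Call a shortcut *clean* if all its users are honest, and regard it as an edge between its endpoints.

**Lemma 1.** Suppose that for every admissible $C$ and every honest $v$, some set of at most $h$ clean shortcuts connects $v$ to $N$ honest entries of the list of sinks. Then Algorithm 1 is $\theta$-private for

$$\theta=\frac1{N\sigma_\eta^2}+\frac{3h}{\sigma_\xi^2}.$$

*Proof.* Along a tree formed by these shortcuts, send a unit flow from $v$ that delivers $1/N$ to each of the $N$ sinks. Let $\varphi_P\in[-1,1]$ be the flow on $P$ from $w_0$ to $w_\ell$.

Define a shift $\zeta$ of the noise variables as follows. Add $1/N$ to each of the $N$ terms $\eta$. For each shortcut $P$ in the tree, add $\varphi_P$ to $\xi_P$, and subtract $\varphi_P$ from $\xi'_P$ and from every $z_{P,i}$.

This shift changes no $y_{P,i}$ and no variable held by $C$. By conservation of flow, it adds 1 to $\hat X_v$ and leaves every other $\hat X_u$ unchanged. Changing $X_v$ by $\gamma\in[-1,1]$ therefore has the same effect on the view as shifting the noise by $\gamma\zeta$. The noise is Gaussian, and the squared Mahalanobis norm of $\zeta$ is

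$$\frac{N}{N^2\sigma_\eta^2}+\sum_P\varphi_P^2\Big(\frac2{\sigma_\xi^2}+\frac{\ell}{\ell\sigma_\xi^2}\Big)\le\theta. \qquad\square$$

### 5.2 Few Colluders

**Theorem 1.** Let $G$ be connected with maximum degree at most $k$. Let $\tau=kt+1$, and let $\lambda\ge1$ satisfy $\lambda\tau\le n/2$. Algorithm 1 can be instantiated so that it is $\theta$-private, each user publishes at most $1+3k\log_2n$ numbers, and for every $D$,

$$\operatorname{Var}(f_D)\le\frac1\theta\Big(10\lambda+360\,k\tau\,|D|\log_2^2\frac n{\lambda\tau}\Big).$$

With $\lambda=1$, the protocol does not need to know the number of dropouts. Its error is within a constant of the curator's when nobody drops out. For bounded $k$ and $t$, each dropout adds $O(\log^2n)/\theta$.

*Proof.* **Construction.** Let $p_0,\dots,p_{2n-3}$ be the walk around a spanning tree of $G$, without its final return to the root. Every user occupies between 1 and $k$ positions. Let $B=2^b$ be the largest power of two not exceeding $n/(\lambda\tau)$, so that $b\ge1$.

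The sinks are the positions divisible by $B$. Their number satisfies

$$2\tau-1\le\frac{2n-2}B\le M\le\frac{2n}B+1\le5\lambda\tau .$$

The shortcuts are the edges of $G$, together with all subwalks from a position $a2^j$ to the position $(a+1)2^j$, for integers $a\ge0$ and $1\le j\le b$. A position lies in at most two such subwalks of each length. So a user occurs at most $k+2kb\le3kb$ times in shortcuts, which bounds the message length.

**Routing.** Fix an admissible $C$ and an honest $v$. Members of $C$ occupy at most $\tau-1$ positions. The other positions form at most $\tau$ runs of consecutive positions, and they include at least $\tau$ sinks.

Call a pair of honest positions a *link* if they are occupied by the same user or by neighbors in $G$. Since $G-C$ is connected, we can add at most $\tau-1$ links to the runs, viewed as paths, to obtain a tree on all honest positions. Starting from a position of $v$, grow a subtree one position at a time until it contains exactly $\tau$ sinks. This subtree meets each run in an interval, possibly empty.

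Call the starting position and the endpoints of the links in the subtree *special*. There are at most $2\tau-1$ special positions. Mark them, and mark the $\tau$ sinks. Two consecutive marked positions in a run have no multiple of $B$ strictly between them, so they lie in a common window $[aB,(a+1)B]$. We join them as follows.

- If both are sinks, one clean shortcut of length $B$ joins them. There are fewer than $\tau$ such pairs.
- Otherwise one of them is special, which happens for fewer than $4\tau$ pairs. The dyadic decomposition of the interval between them uses at most two intervals of each length $1,2,\dots,B/2$. It joins them by at most $2b$ clean shortcuts.

Each link needs at most one more clean shortcut, namely an edge of $G$. Altogether, $v$ is connected to $\tau$ sinks by at most $2\tau+8\tau b\le10\tau b$ clean shortcuts.

**Noise.** By Lemma 1, the choice $\sigma_\eta^2=2/(\tau\theta)$ and $\sigma_\xi^2=60\tau b/\theta$ is $\theta$-private. At most $3kb|D|$ shortcuts meet $D$, so (1) gives the stated variance. $\square$

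### 5.3 Many Colluders

For large $t$, it is better to add more independent noise, so that the flow only needs to reach a few users.

**Theorem 2.** Let $G$ be connected with maximum degree at most $k$, and let $N$ be an integer with $1\le N\le n-t$. Algorithm 1 can be instantiated so that it is $\theta$-private, each user publishes at most $k+1$ numbers, and for every $D$,

$$\operatorname{Var}(f_D)\le\frac1\theta\Big(\frac{2n}N+12kN|D|\Big).$$

This is essentially GOPA with different variances. The choice $N\approx\sqrt{n/d}$ gives error $O(k\sqrt{nd})/\theta$. Theorem 4 will show that with many colluders no protocol improves on this order.

*Proof.* Let every user be a sink, and let the shortcuts be the edges of $G$. An honest user lies in a subtree of $G-C$ with $N$ vertices. Apply Lemma 1 with $h=N$, $\sigma_\eta^2=2/(N\theta)$ and $\sigma_\xi^2=6N/\theta$, and then apply (1). $\square$

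**Remark 1.** Retuning GOPA cannot replace Theorem 1. Run GOPA on a path with $t=0$, independent variance $\sigma_\eta^2$ and pairwise variance $\sigma_\Delta^2$. For an integer $L\le n$, the statistic $\sum_{u\le L}(1-\frac{u-1}L)\hat X_u$ has coefficient 1 on $X_1$ and variance at most $L\sigma_\eta^2+\sigma_\Delta^2/L$. So $\theta$-privacy forces

$$L\sigma_\eta^2+\sigma_\Delta^2/L\ge1/\theta .$$

With $d\le n/4$ non-adjacent interior dropouts, the sum of the surviving messages has variance $(n-d)\sigma_\eta^2+2d\sigma_\Delta^2$. Taking $L=\lceil\sqrt{n/d}\rceil$ shows that this is always $\Omega(\sqrt{nd})/\theta$. If $n\sigma_\eta^2=O(1/\theta)$, taking $L$ to be a small multiple of $n$ shows that it is $\Omega(nd)/\theta$.

## 6 Lower Bounds

An observer who receives all the messages can evaluate $f_D$ for every $D$. Tolerance to dropouts therefore leaks information even when nobody drops out, and both lower bounds exploit this. Throughout this section,

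$$0<\theta\le1,\qquad 1\le d\le\theta n/16. \tag{2}$$

### 6.1 The Path

**Theorem 3.** Assume (2). On the path with $n$ users, every one-message protocol that is weakly $\theta$-private against the empty coalition has error

$$V\ge\frac{d\,\ln^2(n/d)}{256\pi^2\,\theta}.$$

When a user is missing, the two sides of the path are independent, so an accurate total requires an accurate sum on each side. The messages thus answer all prefix sums. The proof is in Appendix A.2.

### 6.2 The Effect of Collusion

**Theorem 4.** Assume (2) and $t\ge1$. There is a connected graph with $n$ users and maximum degree at most 4 on which every weakly $\theta$-private one-message protocol has error

$$V\ge\frac{\min\{td,\ \sqrt{nd}\}}{2^{14}\,\theta}.$$

In the proof, the coalition blocks the side exits of a random path of length $L$, leaving a corridor between a group of victims and the other honest users. Pretending that one user of the corridor has dropped out yields an estimate of the victims' values, and the coalition averages these $L$ estimates.

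A protocol could resist by correlating their errors along the corridor, as shortcuts do. Our graph branches at every step, so the protocol does not know along which corridor to do this. We show that the average has error $O(V/(dL))$ for a typical corridor. The proof is in Appendix A.3.

### 6.3 Interaction Between Neighbors

In an *$R$-round protocol*, all users first exchange arbitrary messages with their neighbors for $R$ rounds. These messages may depend on the inputs, and a coalition sees those it receives. Each user then publishes one message, and the publications of $D$ are lost.

**Proposition 1.** Let $G$ have maximum degree at most 4, and let $R\ge1$. Obtain $G_R$ by inserting $2R$ new users along every edge. Suppose an $R$-round protocol on $G_R$ is weakly $\theta$-private for coalition size $(8R+1)t$ and has error $V$ under $(4R+1)d$ dropouts. Then some one-message protocol on $G$ is weakly $\theta$-private for coalition size $t$ and has error at most $V$ under $d$ dropouts.

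The graph $G_R$ has at most $(4R+1)n$ users. For fixed $R$, Theorems 3 and 4 therefore extend to $R$-round protocols after scaling $n$, $t$ and $d$ by constants.

*Proof.* Give the new users input 0. Let the key of an edge of $G$ consist of the coins of its new users and the keys of its $2R+1$ pieces. User $u$ publishes the messages of all users within distance $R$ of $u$ in $G_R$. These depend only on the initial data of users within distance $2R$ of $u$, all of which $u$ knows. A dropout in $G$ removes at most $4R+1$ publications, which gives the error bound.

Given an admissible $C$ in $G$, add to it the new users on all edges touching $C$. The resulting coalition has at most $(8R+1)t$ members, leaves $G_R$ connected, and can compute the view of $C$. $\square$

### 6.4 The Optimal Error

Let $V^*$ be the infimum of the error over $\theta$-private one-message protocols, maximized over connected graphs with $n$ users and maximum degree at most $k$.

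**Corollary 1.** Fix $k\ge4$. Assume (2) and $0\le t\le n/2$, and let $s=\min\{t+1,\sqrt{n/d}\}$. There are constants $c_1,c_2>0$ depending only on $k$ such that

$$c_1\,\frac d\theta\Big(s+\log^2\frac nd\Big)\ \le\ V^*\ \le\ c_2\,\frac d\theta\; s\,\log^2\frac{2n}{ds^2}.$$

The upper bound is attained by a protocol whose error without dropouts is at most $8/\theta$.

*Proof.* The lower bound follows from Theorems 3 and 4.

For the upper bound, if $d(t+1)(kt+1)\le n/2$, then $s=t+1$ and we apply Theorem 1 with $\lambda=d(t+1)$. Otherwise $s\ge\sqrt{n/(2kd)}$, and we apply Theorem 2 with $N=\lfloor\sqrt{n/d}\rfloor$.

For the last claim, run this protocol with parameter $\theta/2$. Alongside it, run an independent copy of the protocol of Theorem 2 with $N=\lceil n/2\rceil$ and parameter $\theta/2$, and use that copy when $D$ is empty. The squared norms in Lemma 1 add, so the combination is $\theta$-private. $\square$

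## 7 Conclusion

On worst-case graphs of bounded degree, the linear cost of a dropout in the analysis of GOPA can be reduced to $\log^2n$ against a bounded number of colluders, and to $\sqrt n$ against a constant fraction (at most one half) of the users. No one-message protocol with independent edge keys improves either order.

We have not determined the logarithmic factor for intermediate $t$, or whether $\log n$ numbers per user are necessary. Our protocol is analyzed over the reals, and we leave its combination with the verification procedure of [1] to future work.

## References

1. C. Sabater, A. Bellet, J. Ramon. An accurate, scalable and verifiable protocol for federated differentially private averaging. *Machine Learning*, 2022. arXiv:2006.07218.
2. K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS 2017.
3. J. Bell, K. Bonawitz, A. Gascón, T. Lepoint, M. Raykova. Secure single-server aggregation with (poly)logarithmic overhead. CCS 2020.
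4. J. Dong, A. Roth, W. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 2022.
5. Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, R. Guerraoui. The privacy power of correlated noise in decentralized learning. arXiv:2405.01031.
6. S. Vithana, V. Cadambe, F. Calmon, H. Jeong. Correlated privacy mechanisms for differentially private distributed mean estimation. arXiv:2407.03289.
7. C. Sabater, S. Ben Mokhtar, J. Ramon. Dropout-robust mechanisms for differentially private and fully decentralized mean estimation. *PoPETs* 2026(2).
8. T-H. H. Chan, E. Shi, D. Song. Privacy-preserving stream aggregation with fault tolerance. Financial Cryptography 2012.
9. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
10. M. Pătraşcu, M. Thorup. Planning for fast connectivity updates. FOCS 2007.
11. A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: on simultaneously solving how and what. CRYPTO 2008. arXiv:1103.2626.
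12. T-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. ESA 2012.
13. M. Henzinger, J. Upadhyay, S. Upadhyay. Almost tight error bounds on differentially private continual counting. SODA 2023. arXiv:2211.05006.
14. A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.
15. B. Efron, C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

## Appendix A Proofs of the Lower Bounds

We may assume $V<\infty$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product over the random inputs, coins and keys.

### A.1 Blocks of Users

Let $K=\lfloor\theta^{-1/2}\rfloor$. By (2),

$$K\ge1,\qquad K^2\ge\frac1{4\theta},\qquad K\le\frac14\sqrt{n/d}.$$

Both proofs select disjoint *blocks* of $K$ users. Each block receives an independent uniform sign $\omega\in\{-1,1\}$, and all its users have input $(1+\omega)/2$. Users outside the blocks have input 0. The following lemma is a standard use of group privacy.

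**Lemma 2.** Let $\omega$ be the sign of a block disjoint from an admissible coalition. Let $\mathcal F$ consist of the coalition's view and all the other signs. Under weak $\theta$-privacy, $\|\omega-\mathbb E[\omega\mid\mathcal F]\|^2\ge1/2$.

*Proof.* Change the $K$ inputs one at a time. The laws of $\mathcal F$ given $\omega=1$ and given $\omega=-1$ are then seen to be at total variation distance at most $K\sqrt\theta/2\le1/2$. This distance equals $\mathbb E\,|\mathbb E[\omega\mid\mathcal F]|$, which is at least $\|\mathbb E[\omega\mid\mathcal F]\|^2$. The claim follows from $\|\omega\|^2=1$ and orthogonality. $\square$

### A.2 Proof of Theorem 3

Let $J=\lceil d/2\rceil$ and $m=\lfloor n/(J(K+1))\rfloor$. Since $J(K+1)\le2dK\le\sqrt{nd}/2$, we have $m+1\ge\sqrt{n/d}\ge4$. Starting from one end of the path, lay out $J$ consecutive *stretches*. Each consists of $m$ blocks, with one *separator* user after each block. Let $\mathcal M$ denote all the messages and the public coin.

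**Each stretch has a prefix that is hard to estimate.** Fix a stretch with signs $\omega_1,\dots,\omega_m$, and put

$$e_l=\sum_{i\le l}\big(\omega_i-\mathbb E[\omega_i\mid\mathcal M]\big),\qquad r_i=\omega_i-\mathbb E[\omega_i\mid\mathcal M,\text{ all other signs}].$$

The variable $e_l-\mathbf 1[i\le l]\,\omega_i$ is a function of $\mathcal M$ and the other signs, so it is orthogonal to $r_i$. Also $\langle\omega_i,r_i\rangle=\|r_i\|^2$, which is at least $1/2$ by Lemma 2. Hence $g_i=r_i/\|r_i\|^2$ satisfies

$$\langle e_l,g_i\rangle=\mathbf 1[i\le l],\qquad\|g_i\|^2\le2 .$$

We use Hilbert's inequality in the form

$$\Big|\sum_{l,i}\frac{\langle e_l,g_i\rangle}{l-i+1/2}\Big|\le\pi\Big(\sum_l\|e_l\|^2\Big)^{1/2}\Big(\sum_i\|g_i\|^2\Big)^{1/2}. \tag{3}$$

It follows from Cauchy–Schwarz and Parseval, since $\frac1{q+1/2}=\frac1{2\mathrm i}\int_0^{2\pi}e^{\mathrm i(q+1/2)x}dx$ for every integer $q$.

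With $H_m$ the $m$-th harmonic number, the left side of (3) equals

$$\sum_{q=0}^{m-1}\frac{m-q}{q+1/2}=\Big(m+\frac12\Big)\sum_{q=0}^{m-1}\frac1{q+1/2}-m\ \ge\ m(1+H_m)-m\ \ge\ m\ln(m+1).$$

The right side is at most $\sqrt2\,\pi m\max_l\|e_l\|$. So some $l$ has $\|e_l\|^2\ge\ln^2(m+1)/(2\pi^2)$.

**The errors of the stretches add up.** In each stretch, choose such an $l$ and put the separator after block $l$ into $D$. Also put into $D$ the last separator of every stretch except the final one. Then $|D|\le2J-1\le d$, and each chosen prefix is a component of $G-D$.

Different components share no sign, private coin or key. Given the public coin, their inputs and messages are therefore independent across components. The conditional variance of the total, given the surviving messages and the public coin, is thus the sum of the conditional variances of the component sums. Conditioning on all of $\mathcal M$ can only decrease the expectation of each term. Consequently,

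$$V\ge J\,\frac{K^2}4\,\frac{\ln^2(m+1)}{2\pi^2}\ge\frac d2\cdot\frac1{16\theta}\cdot\frac{\ln^2(n/d)}{8\pi^2}. \qquad\square$$

### A.3 Proof of Theorem 4

**Step 1: the graph.** Let

$$L=\min\Big\{\lceil t/2\rceil,\ \Big\lfloor\tfrac14\sqrt{n/d}\Big\rfloor\Big\}\ge1 .$$

Let $W=2^r$ be the smallest power of two with $W\ge\max\{4,dL\}$, so that $W\le4dL$. The graph has three parts.

- The *layered users* are the pairs $(i,a)$ with $1\le i\le L$ and $a\in\{0,1\}^r$. For $i<L$, the user $(i,a_1\cdots a_r)$ is adjacent to its two *successors* $(i+1,a_2\cdots a_r0)$ and $(i+1,a_2\cdots a_r1)$.
- For each $a\in\{0,1\}^{r-1}$ there is a block, arranged as a path. One end of it is adjacent to the block's two successors $(1,a0)$ and $(1,a1)$.
- All remaining users form a path called the *backbone*. The users of layer $L$ are matched to $W$ distinct backbone users.

There are enough users, because $W(L+K/2+1)\le8dL^2+2dLK\le n$. The graph is connected and has maximum degree at most 4.

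**Step 2: the coalition.** Draw independent uniform bits $\beta_1,\dots,\beta_{L+r-1}$ and set $u_i=(i,\beta_i\cdots\beta_{i+r-1})$. We call $u_1,\dots,u_L$ the *corridor*. For $u$ in layer $i$ and $z$ in layer $j$,

$$\Pr(u_j=z)=1/W,\qquad\Pr(u_i=u\mid u_j=z)\le q_{ij}:=2^{-\min\{|i-j|,\,r\}}. \tag{4}$$

Moreover, $\sum_iq_{ij}\le3+L/W\le4$.

Let $C$ consist of $u_i$ with its last bit flipped, for $i\le L$, and $u_i$ with its first bit flipped, for $i<L$. Then $|C|=2L-1\le t$.

Two members of $C$ in the same layer differ in two bits, whereas the two successors of a user or block differ in one. So every block, and every user in a layer below $L$, has a successor outside $C$. All honest users can therefore reach the backbone in $G-C$, and $C$ is admissible.

Let $Q$ be the block adjacent to $u_1$, let $\omega$ be its sign, and put $A_i=Q\cup\{u_1,\dots,u_{i-1}\}$. By construction,

$$\text{every neighbor of }A_i\text{ outside }A_i\text{ lies in }C\cup\{u_i\}. \tag{5}$$

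**Step 3: from $d$ dropouts to one.** Draw $w_1,\dots,w_d$ independently and uniformly from the $LW$ layered users, and let $D=\{w_1,\dots,w_d\}$. These users have input 0, so $f_D$ estimates the total $S=\sum_uX_u$. Averaging over the $w_j$ only, define

$$f_u=\mathbb E_w[f_D\mid w_1=u],\qquad e_u=f_u-S,\qquad\bar e=\mathbb E_w[f_D]-S .$$

The statistic $f_u$ is computed without the message of $u$.

By symmetry and the independence of the $w_j$, the variables $\bar e$ and $e_{w_1}-\bar e,\dots,e_{w_d}-\bar e$ are projections of $f_D-S$ onto mutually orthogonal subspaces of the $L^2$ space that also includes $w$. Bessel's inequality gives

$$\|\bar e\|^2\le V,\qquad\sum_{u\text{ layered}}\|e_u-\bar e\|^2\le\frac{LWV}d. \tag{6}$$

**Step 4: the attack.** Fix the corridor. Call the public coin, the private coins, the keys and the block signs the *basic variables*. They are independent. For a set $A$ of users, let $Y(A)$ be the set of basic variables known to some member of $A$. Define

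$$T_i=\mathbb E[f_{u_i}\mid Y(A_i\cup C)]-\mathbb E[f_{u_i}\mid Y(C)].$$

By (5), the variables in $Y(A_i\cup C)\setminus Y(C)$ are known only to users in $A_i\cup\{u_i\}$. As $f_{u_i}$ does not use the message of $u_i$, it depends on these variables only through the messages of $A_i$. Those messages are determined by $Y(A_i)$. Integrating out the variables outside $Y(A_i\cup C)$ therefore leaves a function of $Y(C)$ and the messages of $A_i$. Hence the coalition can compute $T_i$.

We now use the Efron–Stein decomposition [15]. Every square-integrable function $F$ of finitely many independent variables can be written as $F=\sum_\Gamma F^\Gamma$, where $\Gamma$ ranges over sets of variables. The maps $F\mapsto F^\Gamma$ are projections onto mutually orthogonal subspaces, and $\mathbb E[F\mid Y]=\sum_{\Gamma\subseteq Y}F^\Gamma$.

Call $\Gamma$ *$i$-active* if $\Gamma\subseteq Y(A_i\cup C)$ and $\Gamma\not\subseteq Y(C)$. Call it *active* if it is $i$-active for some $i$. The only sign in $Y(A_i\cup C)$ is $\omega$, and it is not in $Y(C)$. So

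$$\frac1L\sum_{i=1}^LT_i=\frac K2\,\omega+\nu,\qquad\text{where}\quad\nu=\frac1L\sum_{i=1}^L\ \sum_{\Gamma\ i\text{-active}}e_{u_i}^\Gamma .$$

The coalition can compute the left side, so Lemma 2 gives $\|\nu\|^2\ge K^2/8$. Put $\alpha_\Gamma(u)=\|(e_u-\bar e)^\Gamma\|$. By orthogonality and the triangle inequality, every corridor satisfies

$$\frac{K^2}8\le\sum_\Gamma\mathbf 1[\Gamma\text{ active}]\Big(2\|\bar e^\Gamma\|^2+\frac2{L^2}\Big(\sum_{i=1}^L\alpha_\Gamma(u_i)\Big)^2\Big). \tag{7}$$

**Step 5: averaging over the corridor.** The quantities $\|\bar e^\Gamma\|$ and $\alpha_\Gamma(u)$ do not depend on the corridor. We claim that each $\Gamma$ has a fixed set $Z_\Gamma$ of at most six layered users such that $\Gamma$ is active only if the corridor meets $Z_\Gamma$.

A set containing nothing other than the public coin is never active. For any other $\Gamma$, fix a non-public variable in it. This variable is known to at most two users, or only to the users of one block. If $\Gamma$ is active, one of these users is in $A_L\cup C$. There are three cases.

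- For a layered user, the corridor must visit that user or one of its two flips.
- For a user of a block, the corridor must visit one of the block's two successors.
- A backbone user is never in $A_L\cup C$.

This proves the claim. In particular, $\Pr(\Gamma\text{ active})\le6/W$ by (4).

Next fix $z$ in layer $j$. Minkowski's inequality, then (4), then Cauchy–Schwarz give

$$\mathbb E\Big[\Big(\sum_i\alpha_\Gamma(u_i)\Big)^2\ \Big|\ u_j=z\Big]\le\Big(\sum_i\Big(q_{ij}\sum_{u\text{ in layer }i}\alpha_\Gamma(u)^2\Big)^{1/2}\Big)^2\le4\sum_u\alpha_\Gamma(u)^2 .$$

Multiplying by $\Pr(u_j=z)=1/W$ and summing over $z\in Z_\Gamma$, we get

$$\mathbb E\Big[\mathbf 1[\Gamma\text{ active}]\Big(\sum_i\alpha_\Gamma(u_i)\Big)^2\Big]\le\frac{24}W\sum_u\alpha_\Gamma(u)^2 .$$

Take the expectation of (7) over the corridor. Using (6) and $W\ge dL$, we obtain

$$\frac{K^2}8\le\frac{12}W\|\bar e\|^2+\frac{48}{WL^2}\sum_u\|e_u-\bar e\|^2\le\frac{12V}W+\frac{48V}{dL}\le\frac{60V}{dL}.$$

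Finally, $K^2\ge1/(4\theta)$ and $L\ge\frac18\min\{t,\sqrt{n/d}\}$, so

$$V\ge\frac{dL}{1920\,\theta}\ge\frac{\min\{td,\sqrt{nd}\}}{2^{14}\,\theta}. \qquad\square$$
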